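\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\title{Anytime Detection of Uncoupled Learning: The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime-valid tests can monitor whether agents in a repeated game play a Nash equilibrium. Agents who know only their own payoffs must first learn one. Can they learn discreetly enough to pass every such test? We answer this question for almost every finite game, with any number of players. Against every uncoupled learning rule, and after any grace period, some e-process grows at least like $t^{\kappa-o(1)}$ almost surely. Conversely, there are uncoupled rules that hold every e-process to an exponent arbitrarily close to $\kappa$. The exponent is explicit: it is determined by the angles between the directions that a player controls and the directions in which the equilibrium moves when that player's payoffs change. It is zero if the game has a pure equilibrium, and at least $1/2$ otherwise. With two players, it is the smallest support size of an equilibrium strategy, minus one. At level $\alpha$, the best-hidden learners are therefore detected after about $\alpha^{-1/\kappa}$ rounds. Finally, we show that a shared secret key lets learners keep all evidence bounded, and that with two players the threshold key length is $\kappa\log_2 t$ bits.
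\end{abstract}

\section{Introduction}

Nash equilibrium is both a description of behavior and a target for learning. As a description, it can be tested against data \citep{babichenko2017}. \citet{gauthier2026} showed how to test it online: a gambler bets against equilibrium, and an alarm is raised when the gambler's wealth becomes large. If the players repeat a fixed strategy profile that violates an equilibrium condition by $\eta$, a test of level $\alpha$ stops after about $\eta^{-2}\log(1/\alpha)$ rounds.

As a target, equilibrium can be approached by \emph{uncoupled} rules, in which each player knows only their own payoffs \citep{hart2006,germano2007}. Such rules can be very accurate. By spelling out the digits of their payoffs in a vanishing fraction of the rounds, players can make their error in all other rounds decay faster than any power of $t$. No fixed margin $\eta$ separates them from equilibrium, so the guarantee above says nothing about them.

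This raises a question that needs both viewpoints. \emph{If the players choose their learning rule so as to look as much like equilibrium play as possible, how much does the gambler still win?} The obstacle they face is informational. The equilibrium strategy of one player depends on the payoffs of the others, and those payoffs can be conveyed only through actions, which the gambler also sees.

We show that the gambler's wealth grows polynomially, and we compute the exponent $\kappa(u)$ for almost every game $u$. The lower bound (Theorem~\ref{thm:lower}) holds almost surely and for every uncoupled rule, with no assumption on memory, regret or rationality. The matching upper bound (Theorem~\ref{thm:upper}) comes from a stochastic approximation scheme in which the players signal by slightly tilting their mixed strategies. Together they give a dichotomy: learning can pass for equilibrium forever if a pure equilibrium exists, and otherwise it is detected with probability one.

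These results differ from earlier work in three respects. First, \citet{foster2001} and \citet{levy2015} exhibit games in which Bayesian-rational players fail to predict one another, or produce play that is singular with respect to equilibrium play. Our lower bound is quantitative and covers all rules in almost all games. Second, recent sharp rates for learning in games rest on noisy payoffs or on regret and memory constraints \citep{fiegel2025,zhang2026,cheng2026}. Our players know their payoffs exactly and see every action. Third, the theorem of \citet{rissanen1984} suggests that learning an equilibrium with $d$ free parameters should cost $(d/2)\log t$. This turns out to be right for two players and wrong in general: there are games with $d=n$ and $\kappa\to1/2$.

We also study players who share a secret key. We determine how much key two players need to evade every test, and deduce that a successful test must depend on the rule, or on a list of candidate rules.

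\section{Monitoring Uncoupled Learners}
\label{sec:main}

\paragraph{Notation and setup.}
There are $n\ge2$ players with finite action sets $A_i$, where $|A_i|\ge2$, and $\mathbf A=\prod_iA_i$. A game is a tuple $u=(u_1,\dots,u_n)$ with $u_i:\mathbf A\to[0,1]$, and $\NE(u)$ is its set of Nash equilibria. ``Almost every game'' refers to Lebesgue measure. We identify a mixed profile $x=(x_1,\dots,x_n)$ with its product measure, and an action profile $\ba$ with the corresponding vertex of $\prod_i\Delta(A_i)$. The history after $t$ rounds is $h_t=(\ba_1,\dots,\ba_t)$. We write $x(h_t\mid h_s)=\prod_{s<r\le t}x(\ba_r)$ and $x(h_t)=x(h_t\mid h_0)$.

\begin{definition}[Uncoupled Rule]
An \emph{uncoupled rule} $\rho$ assigns to each player a Borel map $(u_i,h_{t-1})\mapsto p_{i,t}\in\Delta(A_i)$. In round $t$ the players draw their actions independently from $p_{1,t},\dots,p_{n,t}$. We write $P_u$ for the resulting law of play in the game $u$.
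\end{definition}

By Kuhn's theorem, this includes rules with private memory and independent private randomness. It also includes players who observe only their own actions and realized payoffs.

\paragraph{Hypothesis testing after a grace period.}
We use the null hypothesis of \citet{gauthier2026}: play is i.i.d.\ from some unknown $\pi\in\NE(u)$. One action outside all equilibrium supports would refute this at once, so we allow testing to begin only after $s$ rounds.

\begin{definition}[Monitor]
A \emph{monitor started at $s$} is a sequence $M_t=M_t(h_t)\in[0,\infty]$, $t\ge s$, with the following property. For every $h_s$ and every $\pi\in\NE(u)$, if later play is i.i.d.\ from $\pi$, then $\E[M_\tau]\le1$ for every bounded stopping time $\tau\ge s$.
\end{definition}

Thus a monitor is an e-process for the null, and rejecting when $M_t\ge1/\alpha$ is a test of level $\alpha$. It may depend on $u$. The regret-based supermartingales of \citet{gauthier2026} are examples.

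\subsection{The detection exponent}

Given nonempty supports $B_i\subseteq A_i$, let
\[
\X=\prod_i\Delta(B_i),\qquad
\T_i=\Big\{v\in\mathbb R^{B_i}:\sum_av(a)=0\Big\},\qquad
\T=\bigoplus_i\T_i ,
\]
with dimensions $d_i=|B_i|-1$ and $d=\sum_id_i$. For $x\in\X$, let $g_i^u(x)\in\T_i$ be the payoff vector $(u_i(a,x_{-i}))_{a\in B_i}$ minus its arithmetic mean. An equilibrium $\pi$ with these supports satisfies $g^u(\pi)=0$.

The equilibrium is \emph{regular} if every unused action is strictly worse and the Jacobian $J=\nabla g^u(\pi):\T\to\T$ is invertible. We call a game \emph{generic} if it has finitely many equilibria, all regular. Almost every game is generic \citep{harsanyi1973,vandamme1991}.

We equip $\T$ with the Fisher norm at $\pi$, given by $|v|^2=\sum_i\sum_{a\in B_i}v_i(a)^2/\pi_i(a)$. Player $i$ controls the subspace $\T_i$. When player $i$'s payoffs are perturbed, the equilibrium moves in the subspace $J^{-1}\T_i$.

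\begin{definition}[Detection Exponent]
Let $\vartheta_{i,1},\dots,\vartheta_{i,d_i}$ be the principal angles between $\T_i$ and $J^{-1}\T_i$ in the Fisher norm. For a generic game, set
\[
\kappa(u,\pi):=\frac12\sum_{i=1}^n\sum_{k=1}^{d_i}\sin^2\vartheta_{i,k},
\qquad
\kappa(u):=\min_{\pi\in\NE(u)}\kappa(u,\pi).
\]
\end{definition}

Intuitively, when an angle is small, a player can inform the others almost for free, by moving toward their own equilibrium strategy. When it is a right angle, the information can be sent only by playing incorrectly. The angles cannot all be small:

\begin{proposition}
\label{prop:kappa}
Let $\pi$ be a regular equilibrium.
\begin{enumerate}
\item[(i)] We have $\kappa(u,\pi)=\frac12\min_D\|I-J^{-1}D\|_F^2$, where $D=\mathrm{diag}(D_1,\dots,D_n)$ ranges over block-diagonal maps and $\|\cdot\|_F$ is the Frobenius norm induced by $|\cdot|$.
\item[(ii)] We have $\frac12\max_id_i\le\kappa(u,\pi)\le d/2$.
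\item[(iii)] If $n=2$, then $\kappa(u,\pi)=d/2=|B_1|-1$.
\end{enumerate}
\end{proposition}

In particular, $\kappa(u)=0$ if $u$ has a pure equilibrium, and $\kappa(u)\ge1/2$ otherwise. All proofs for this section are in Appendix~\ref{app:main}.

\subsection{Detection via likelihood ratios}

Against a rule $\rho$, we use the construction of \citet{wasserman2020}:
\begin{equation}
\label{eq:monitor}
M_t^\rho:=\frac{P_u(h_t\mid h_s)}{\max_{\pi\in\NE(u)}\pi(h_t\mid h_s)},
\end{equation}
with $0/0=0$. This is a monitor, because under each $\pi\in\NE(u)$ it is dominated by the supermartingale $P_u(h_t\mid h_s)/\pi(h_t\mid h_s)$.

\begin{theorem}
\label{thm:lower}
Let $\rho$ be any uncoupled rule. For almost every game $u$, every $s\ge0$ and every $\pi\in\NE(u)$, we have $P_u$-almost surely
\begin{equation}
\label{eq:lower}
\liminf_{t\to\infty}\frac1{\log t}\log\frac{P_u(h_t\mid h_s)}{\pi(h_t\mid h_s)}\ge\kappa(u,\pi).
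\end{equation}
Consequently, $M_t^\rho\ge t^{\kappa(u)-o(1)}$ almost surely.
\end{theorem}

A null set of games must be excluded, since a rule can simply play an equilibrium of one game chosen in advance. For a countable list of rules $\rho^1,\rho^2,\dots$, the single monitor $\sum_j2^{-j}M_t^{\rho^j}$ has the same guarantee against all of them.

The idea of the proof is to perturb each player's payoffs privately and to follow the beliefs of a Bayesian observer. Unless the players are caught early, the empirical frequencies stay within roughly $t^{-1/2}$ of the observer's estimate of the equilibrium. The sampling noise $\xi$ of round $t$ moves the frequencies by $\xi/t$. The posterior is a product over players, so the same noise moves the estimate by $J^{-1}D\xi/t$ for some block-diagonal $D$. The mismatch must be corrected by biasing play, and Proposition~\ref{prop:kappa}(i) puts the cost at no less than $\kappa/t$ per round.

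\begin{remark}
By Lemma~\ref{lem:kl}, the theorem also has a form that mentions no test. In almost every game, every uncoupled rule satisfies $\sum_{s<r\le t}\KL(p_r\|\pi)\ge(\kappa(u,\pi)-o(1))\log t$ almost surely.
\end{remark}

\subsection{Optimally discreet learning}

We now turn to the players' side. They first exchange finitely many digits of their payoffs, which places $u$ near a public reference game. They select an equilibrium $\pi^\circ$ of that game with the smallest exponent, and an invertible $D$ that nearly attains the minimum in Proposition~\ref{prop:kappa}(i). They then run Algorithm~\ref{alg:learn}. It is uncoupled because $g_i^u$ depends only on $u_i$.

\begin{algorithm}[ht]
\caption{Discreet Learning Near a Regular Equilibrium}
\label{alg:learn}
\begin{algorithmic}
\STATE Input: $\pi^\circ$, its Jacobian $J$, block-diagonal $D$, small closed ball $\mathcal C\subset\X$ around $\pi^\circ$
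\STATE Set $K=J^{-1}D$, $W=I-K^{-1}$ and $x_1=\pi^\circ$
\STATE Let $\Pi$ be the projection onto $\mathcal C$ in the norm $v\mapsto|Wv|$
\STATE \textbf{For $t=1,2,\dots$}:
\STATE \quad Each player $i$ draws $a_{i,t}$ from $p_{i,t}=x_{i,t}-D_i^{-1}g_i^u(x_t)$
\STATE \quad All players set $x_{t+1}=\Pi\big(x_t+K(\ba_t-x_t)/t\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For every $\eps>0$ there is an uncoupled rule with the following property. For every generic game $u$ there is $s_0(u)<\infty$ such that every monitor $M$ started at any $s\ge s_0(u)$ satisfies, $P_u$-almost surely,
\[
\limsup_{t\to\infty}\frac{\log M_t}{\log t}\le\kappa(u)+\eps .
\]
If $u$ has a pure equilibrium, then $M_t\le1$ for all $t\ge s$.
\end{theorem}

\paragraph{Detection time.}
A fixed violation of equilibrium is detected in time logarithmic in $1/\alpha$. For the best-hidden learners, the time is a power of $1/\alpha$.

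\begin{corollary}
\label{cor:time}
Consider games with no pure equilibrium, and let $\alpha\to0$.
\begin{enumerate}
\item[(i)] For every rule $\rho$, almost every such game and every $s$, the time $\tau_\alpha=\inf\{t\ge s:M_t^\rho\ge1/\alpha\}$ is almost surely finite and at most $\alpha^{-1/\kappa(u)-o(1)}$.
\item[(ii)] Under the rule of Theorem~\ref{thm:upper}, for generic $u$ and $s\ge s_0(u)$, the rejection times $\tau_\alpha$ of any level-$\alpha$ sequential tests started at $s$ satisfy $P_u(\tau_\alpha\le\alpha^{-1/(\kappa(u)+2\eps)})\to0$.
\end{enumerate}
\end{corollary}

\section{Monitoring Learners Who Share a Secret}
\label{sec:key}

A \emph{keyed rule} may also depend, in a Borel way, on a sequence $\omega$ of fair bits that all players see and the monitor does not. Write $P_{u,\omega}$ for the law of play given $\omega$, and $P_u$ for its average over $\omega$. We say that the rule uses key \emph{at rate at most $\beta$} in the game $u$ if $P_{u,\omega}(h_t)$ depends only on the first $(\beta+o(1))\log_2t$ bits. Let $d(u)$ be the smallest value of $d$ among the equilibria of $u$.

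\begin{theorem}
\label{thm:key}
\leavevmode
\begin{enumerate}
\item[(i)] For every keyed rule and almost every game in which it uses key at rate at most $\beta$, the monitor \eqref{eq:monitor}, started at any $s$, satisfies $M_t^\rho\ge t^{\kappa(u)-\beta-o(1)}$ almost surely.
\item[(ii)] For every $\eps>0$ there is a keyed rule that, in every generic game, uses key at rate at most $d(u)/2+\eps$ and keeps every monitor started after some time $s_0(u)$ almost surely bounded.
\end{enumerate}
\end{theorem}

With two players, $d(u)/2=\kappa(u)$, so $\kappa(u)$ is the exact threshold for the key rate. Fixing a typical key shows that no monitor can be chosen once for all rules:

\begin{corollary}
\label{cor:fixed}
Fix a monitor $M^{u,s}$ for each game $u$ and starting time $s$, Borel in $u$. There is an uncoupled rule, with no key, under which $M^{u,s}$ is almost surely bounded for almost every $u$ and all $s\ge s_0(u)$.
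\end{corollary}

Both results are proved in Appendix~\ref{app:key}.

\section{Examples}

\paragraph{Two players.}
Games near Matching Pennies have a unique equilibrium, which is fully mixed. Hence $\kappa=1$, and the best-hidden learners last about $1/\alpha$ rounds. Near Rock-Paper-Scissors, $\kappa=2$ and they last about $\alpha^{-1/2}$ rounds.

\paragraph{Conformists and contrarians.}
Let $n$ be even, $A_i=\{-1,1\}$, and
\[
u_i(\ba)=\frac12\pm\frac{a_i}{4n}\sum_{j\ne i}a_j,
\]
with each sign used by half of the players. There is no pure equilibrium. Indeed, if $\sum_ja_j=0$, every conformist wants to switch. If $|\sum_ja_j|\ge2$, conformists strictly prefer the majority action and contrarians the other one, so equilibrium would force the sum to be zero.

At the uniform equilibrium, $J$ is $\mathbf 1\mathbf 1^\top-I$ with its rows rescaled. So $J^{-1}\T_i$ is spanned by $\mathbf 1-(n-1)e_i$, and
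\[
\kappa(u,\pi)=\frac n2\cdot\frac{n-1}{(n-1)+(n-2)^2}.
\]
This equals $1$ for $n=2$ and $6/7$ for $n=4$, and tends to $1/2$, although $d/2=n/2$. Under small perturbations there is still no pure equilibrium, and $\kappa(u,\pi)$ varies continuously. The universal lower bound $1/2$ is therefore the best possible.

\section{Discussion}

In almost every game without a pure equilibrium, uncoupled learning leaves evidence that grows polynomially, and the least possible exponent is a local geometric invariant of the game. For an auditor, this affects what an alarm means. A sufficiently powerful test of exact equilibrium eventually rejects even cooperative learners, however long the grace period. Evidence of order $t^{\kappa(u)}$ is thus no sign of misconduct, whereas a fixed violation produces exponential growth.

\textbf{Limitations and future work.} Our statements are asymptotic, and the rules attaining them are designed protocols that need not be incentive compatible. The lower bound assumes that players communicate only through realized actions, so it does not apply if they see one another's mixed strategies. For three or more players, we locate the key threshold only between $\kappa(u)$ and $d(u)/2$. The exponents for correlated and coarse correlated nulls are at most $\kappa(u)$, and we leave their values open.

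\begin{thebibliography}{99}\small
\bibitem[Babichenko et~al.(2017)]{babichenko2017} Y.~Babichenko, S.~Barman, and R.~Peretz. Empirical distribution of equilibrium play and its testing application. \emph{Math.\ Oper.\ Res.}, 42, 2017.
\bibitem[Bar-Yossef et~al.(2004)]{baryossef2004} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J.\ Comput.\ Syst.\ Sci.}, 68, 2004.
\bibitem[Cachin(2004)]{cachin2004} C.~Cachin. An information-theoretic model for steganography. \emph{Inf.\ Comput.}, 192, 2004.
\bibitem[Capitaine et~al.(2026)]{capitaine2026} A.~Capitaine, A.~Scheid, E.~Boursier, A.~Durmus, and M.~I. Jordan. Test-then-punish: A statistical approach to repeated games. arXiv:2603.05619, 2026.
\bibitem[Cheng et~al.(2026)]{cheng2026} Y.~Cheng, J.~Sun, and B.~Feng. Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793, 2026.
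\bibitem[Fiegel et~al.(2025)]{fiegel2025} C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko, and V.~Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. \emph{ICML}, 2025.
\bibitem[Foster and Young(2001)]{foster2001} D.~P. Foster and H.~P. Young. On the impossibility of predicting the behavior of rational agents. \emph{PNAS}, 98, 2001.
\bibitem[Gauthier et~al.(2026)]{gauthier2026} E.~Gauthier, F.~Bach, and M.~I. Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.
\bibitem[Germano and Lugosi(2007)]{germano2007} F.~Germano and G.~Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games Econ.\ Behav.}, 60, 2007.
\bibitem[Harsanyi(1973)]{harsanyi1973} J.~C. Harsanyi. Oddness of the number of equilibrium points: A new proof. \emph{Int.\ J.\ Game Theory}, 2, 1973.
\bibitem[Hart and Mansour(2010)]{hart2010} S.~Hart and Y.~Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games Econ.\ Behav.}, 69, 2010.
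\bibitem[Hart and Mas-Colell(2003)]{hart2003} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{Amer.\ Econ.\ Rev.}, 93, 2003.
\bibitem[Hart and Mas-Colell(2006)]{hart2006} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games Econ.\ Behav.}, 57, 2006.
\bibitem[Kakutani(1948)]{kakutani1948} S.~Kakutani. On equivalence of infinite product measures. \emph{Ann.\ Math.}, 49, 1948.
\bibitem[Krichevsky and Trofimov(1981)]{kt1981} R.~Krichevsky and V.~Trofimov. The performance of universal encoding. \emph{IEEE Trans.\ Inf.\ Theory}, 27, 1981.
\bibitem[Levy(2015)]{levy2015} Y.~J. Levy. Limits to rational learning. \emph{J.\ Econ.\ Theory}, 160, 2015.
\bibitem[Pelletier(1998)]{pelletier1998} M.~Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stoch.\ Process.\ Appl.}, 78, 1998.
\bibitem[Rissanen(1984)]{rissanen1984} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans.\ Inf.\ Theory}, 30, 1984.
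\bibitem[Sandroni(2003)]{sandroni2003} A.~Sandroni. The reproducible properties of correct forecasts. \emph{Int.\ J.\ Game Theory}, 32, 2003.
\bibitem[Schalkwijk and Kailath(1966)]{sk1966} J.~Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans.\ Inf.\ Theory}, 12, 1966.
\bibitem[van Damme(1991)]{vandamme1991} E.~van Damme. \emph{Stability and Perfection of Nash Equilibria}. Springer, second edition, 1991.
\bibitem[Wasserman et~al.(2020)]{wasserman2020} L.~Wasserman, A.~Ramdas, and S.~Balakrishnan. Universal inference. \emph{PNAS}, 117, 2020.
\bibitem[Williams(1991)]{williams1991} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem[Zhang(2026)]{zhang2026} Y.~Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
\end{thebibliography}

\appendix

\section{Further Related Work}

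\citet{capitaine2026} use sequential tests to enforce a prescribed mixed profile. Like \citet{gauthier2026}, they bound detection times for deviations that are separated from the target. \citet{hart2003} rule out convergence of smooth memoryless uncoupled dynamics by showing that a Jacobian has vanishing diagonal, and the same structure is behind Proposition~\ref{prop:kappa}(ii). \citet{hart2010} study uncoupled rules as communication protocols. \citet{fiegel2025} observe that equilibrium play can starve a learner of information under bandit feedback.

Several of our tools are classical. The product form of the posterior is the rectangle property of communication protocols \citep[see, e.g.,][]{baryossef2004}. Step~2 of the lower bound is a volume argument of the kind used by \citet{rissanen1984}. Algorithm~\ref{alg:learn} is a Robbins--Monro scheme used for signaling, in the spirit of \citet{sk1966}, and its analysis is a one-sided quadratic strong law \citep[cf.][]{pelletier1998}. The parity encoding in Theorem~\ref{thm:key} is one-time-pad steganography \citep{cachin2004}. Corollary~\ref{cor:fixed} parallels the manipulability of forecast tests \citep{sandroni2003}.

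\section{Background on Martingales and Likelihood Ratios}

We use four standard facts.

\emph{Ville's inequality.} For any two laws of play $P$ and $P'$, the ratio $P'(h_t)/P(h_t)$ is a nonnegative $P$-supermartingale with initial value $1$. The probability that it later exceeds $\lambda$ times its value at a given time is at most $1/\lambda$. In particular, it is almost surely bounded.

\emph{The martingale strong law} \citep[Chapter~12]{williams1991}. A square-integrable martingale with predictable quadratic variation $V_t$ is almost surely $o(V_t)+O(1)$.

\emph{The Krichevsky--Trofimov bound} \citep{kt1981}. For play in $B=\prod_iB_i$, let $f_t=t^{-1}\sum_{r\le t}\ba_r\in\X$ be the profile of empirical frequencies. Put
\[
q_{i,t}(a)=\frac{tf_{i,t}(a)+1/2}{t+|B_i|/2},\qquad Q(h_t)=\prod_{r<t}q_r(\ba_{r+1}).
\]
Then $q_t=f_t+O(1/t)$, and there is a constant $C$ such that, for all $t\ge1$, all $h_t$ and all interior $x\in\X$,
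\begin{equation}
\label{eq:kt}
\log\frac{Q(h_t)}{x(h_t)}\ge t\,\KL(f_t\|x)-\frac d2\log t-C .
\end{equation}

\emph{Kakutani's theorem} \citep{kakutani1948}. Two infinite product measures with equivalent factors are equivalent if the squared Hellinger distances between their factors are summable.

\begin{lemma}
\label{lem:kl}
Let $p,q$ be distributions on a finite set with $\min q\ge c>0$, and let $Z=\log(p/q)$.
\begin{enumerate}
\item[(i)] We have $\E_p[Z^2e^{|Z|/2}]\le C\,\KL(p\|q)$, where $C$ depends only on $c$.
\item[(ii)] For each $\eps>0$ there is $\lambda=\lambda(c,\eps)>0$ with $\E_p[e^{-\lambda Z}]\le e^{-\lambda(1-\eps)\KL(p\|q)}$.
\item[(iii)] Fix a profile $\pi$, and let $\ba_t$ have conditional law $p_t$. Almost surely on the event that every $\KL(p_t\|\pi)$ is finite,
\[
\sum_{r\le t}\log\frac{p_r(\ba_r)}{\pi(\ba_r)}=(1+o(1))\sum_{r\le t}\KL(p_r\|\pi)+O(1).
\]
\end{enumerate}
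\end{lemma}

\begin{proof}
We have $r(\log r)^2e^{|\log r|/2}\le C(r-1)^2$ for all $r>0$. By Pinsker's inequality, $\sum q(p/q-1)^2\le2\KL(p\|q)/c$. This gives (i). Part (ii) follows from (i) and the bound $e^{-\lambda Z}\le1-\lambda Z+\lambda^2Z^2e^{|Z|/2}$ for $\lambda\le1/2$. For (iii), apply the strong law to the centered log-ratios of the rounds with finite divergence, bounding their conditional variances by (i).
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{The detection exponent}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $(e_{i,k})_k$ be an orthonormal basis of $\T_i$. Then
\[
\|I-J^{-1}D\|_F^2=\sum_{i,k}|e_{i,k}-J^{-1}De_{i,k}|^2,
\]
and the vectors $J^{-1}De_{i,k}$ range independently over $J^{-1}\T_i$. The minimum is $\sum_{i,k}\mathrm{dist}(e_{i,k},J^{-1}\T_i)^2=\sum_{i,k}\sin^2\vartheta_{i,k}$. This proves (i), and $D=0$ gives the upper bound in (ii).

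Since $g_i^u$ does not depend on $x_i$, the diagonal blocks of $J$ vanish. Let $D$ be invertible and $K=J^{-1}D$. The diagonal blocks of $K^{-1}=D^{-1}J$ also vanish, so the $d_i$-dimensional space $K^{-1}\T_i$ is orthogonal to $\T_i$. Every $v$ in this space is orthogonal to $Kv$, and hence $|(I-K)v|\ge|v|$. Thus $\|I-K\|_F^2\ge d_i$. Invertible $D$ are dense, which proves (ii).

If $n=2$, the invertible map $J$ exchanges $\T_1$ and $\T_2$. So $d_1=d_2$ and all angles are right angles.
\end{proof}

The definition of $\kappa(u,x)$ and this proof apply at every interior point $x\in\X$ where $\nabla g^u(x)$ is invertible, whether or not $x$ is an equilibrium. On this set, $\kappa(u,x)$ is continuous in $(u,x)$.

We also record one calculation. Let $\Sigma(p)$ be the covariance operator of $\ba-p\in\T$ when $\ba\sim p$, taken in the Fisher norm at $x$. It is continuous in $p$. Moreover $\Sigma(x)=I$, because $\E_x\langle v,\ba-x\rangle^2=\sum_i\mathrm{Var}\big(v_i(a_i)/x_i(a_i)\big)=|v|^2$.

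\subsection{A finite-horizon lower bound}
\label{app:finite}

Fix supports $B_i$ with $d\ge1$, a game $u$, and a rule that plays only in $B$. Extend the rule to arbitrary real payoffs by clipping them to $[0,1]$. For $\theta\in\T$, let $u_i^\theta(\ba)=u_i(\ba)-\theta_i(a_i)$, where $\theta_i=0$ outside $B_i$. Write $g=g^u$ and $P_\theta=P_{u^\theta}$. Then $g^{u^\theta}=g-\theta$, and player $i$'s behavior depends on $\theta$ only through $\theta_i$.

Fix $\eps\in(0,1/20)$ and an interior point $x^\circ\in\X$ where $J=\nabla g(x^\circ)$ is invertible. We use the Fisher norm at $x^\circ$ and put $\kappa^\circ=\kappa(u,x^\circ)\in[1/2,d/2]$. Choose $\delta>0$ so small that the closed ball of radius $4\delta$ around $x^\circ$ is interior to $\X$, and all $p,q$ in it satisfy
\begin{equation}
\label{eq:local}
\begin{aligned}
&\|J^{-1}\nabla g(p)-I\|_F\le\eps, &\qquad& \Sigma(p)\succeq(1-\eps)I,\\
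&\KL(p\|q)\ge\tfrac{1-\eps}2|p-q|^2, && \kappa^\circ\ge(1-\eps)\kappa(u,p).
\end{aligned}
\end{equation}
Let $N$ be the open ball of radius $\delta$ around $x^\circ$. By the first condition, $g$ is injective on $N$. For $\theta\in g(N)$, let $\pi_\theta\in N$ solve $g(\pi_\theta)=\theta$, and set
\[
L_t=\log\frac{P_\theta(h_t)}{\pi_\theta(h_t)}.
\]
Draw the $\theta_i$ independently and uniformly from balls in $\T_i$ whose product contains $g(N)$. Let $\PP$ be the joint law of $\theta$ and the play.

\begin{proposition}
\label{prop:finite}
As $T\to\infty$,
\[
\PP\big(\theta\in g(N),\ L_T<(1-12\eps)\kappa^\circ\log T\big)=O\big((\log T)^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
Let $\ell=\log T$ and $t_0=\lceil\ell^2\rceil$. Constants may depend on everything fixed above, but not on $t$, $T$ or $\theta$, and $T$ is assumed large. For a constant $C_0$ chosen in Step~1, define
\[
\tau=\inf\Big\{t\ge t_0:\ |f_t-x^\circ|>2\delta\ \text{ or }\ \max_i|\theta_i-g_i(f_t)|>C_0\sqrt{\ell/t}\Big\},
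\]
and the filtration $\G_t=\sigma(h_t,\tau\wedge(t+1))$.

For fixed $h_t$, the prior density, the likelihood $P_\theta(h_t)$ and the indicator of $\{\tau>t\}$ are each a product of functions of the separate $\theta_i$. Therefore
\begin{equation}
\label{eq:product}
\text{on $\{\tau>t\}$, the pairs $(\theta_i,a_{i,t+1})$, $1\le i\le n$, are independent given $\G_t$.}
\end{equation}
For $t\ge t_0$, let $\bar p_t\in\X$ be the law of $\ba_{t+1}$ given $h_t$ and $\{\tau>t\}$. Put $\bar p_t=q_t$ if $t<t_0$ or if the conditioning event is null. Then $\bar p_t$ is a function of $h_t$, so $\bar P(h_T)=\prod_{t<T}\bar p_t(\ba_{t+1})$ is a probability distribution. Finally, let
\[
k_t=\KL(\bar p_t\|q_t)\,\mathbf 1\{\tau>t\}.
\]

\paragraph{Step 1: An early exit gives a lot of evidence.}
Suppose that $\theta\in g(N)$ and $\tau\le T$. Then either $|f_\tau-\pi_\theta|\ge\delta$ or $|g(f_\tau)-g(\pi_\theta)|>C_0\sqrt{\ell/\tau}$. The map $g$ is Lipschitz on $\X$ and $\tau\ge\ell^2$. So Pinsker's inequality gives $\tau\KL(f_\tau\|\pi_\theta)\ge2d\ell$ in both cases, provided $C_0$ is large.

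For fixed $\theta$, let $\tilde P_\theta$ be the law that follows $Q$ through round $\tau$ and $\pi_\theta$ afterwards. By \eqref{eq:kt},
\[
\log\frac{\tilde P_\theta(h_T)}{\pi_\theta(h_T)}=\log\frac{Q(h_\tau)}{\pi_\theta(h_\tau)}\ge\frac32d\ell-C\qquad\text{on }\{\tau\le T\}.
\]
By Ville's inequality, $P_\theta(h_T)\ge\tilde P_\theta(h_T)/\ell$ except with probability $1/\ell$. Outside this exception, $L_T\ge d\ell$ on $\{\tau\le T\}$. It remains to treat $\{\tau>T\}$.

\paragraph{Step 2: Otherwise, the evidence is at least about $\sum_tk_t$.}
For each $h_T$, the values of $\theta$ with $\tau>T$ have prior mass $O((\ell/T)^{d/2})$. Summing over $h_T$ gives
\[
\PP\Big(\tau>T,\ P_\theta(h_T)\le\ell^{-1}(T/\ell)^{d/2}\bar P(h_T)\Big)=O(1/\ell).
\]
Next, by Lemma~\ref{lem:kl}(ii), the process
\[
\exp\Big(-\lambda\sum_{t_0\le r<t\wedge\tau}\Big[\log\frac{\bar p_r(\ba_{r+1})}{q_r(\ba_{r+1})}-(1-\eps)k_r\Big]\Big)
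\]
is a $(\G_t)$-supermartingale. At time $T$ it is at most $\ell$, except with probability $1/\ell$. Now write
\[
L_T=\log\frac{P_\theta(h_T)}{\bar P(h_T)}+\log\frac{\bar P(h_T)}{Q(h_T)}+\log\frac{Q(h_T)}{\pi_\theta(h_T)}.
\]
Outside the exceptional events, the first term is at least $d\ell/2-O(\log\ell)$ and the second is at least $(1-\eps)\sum_tk_t-O(\log\ell)$. The third is at least $-d\ell/2-C$ by \eqref{eq:kt}. Hence, except with probability $O(1/\ell)$,
\begin{equation}
\label{eq:reduce}
L_T\ge(1-\eps)\sum_{t=t_0}^{T-1}k_t-O(\log\ell)\qquad\text{on }\{\theta\in g(N),\ \tau>T\}.
\end{equation}

\paragraph{Step 3: The gap between frequencies and beliefs.}
Define
\[
y_t=\sqrt t\,J^{-1}\big(g(f_t)-\E[\theta\mid\G_t]\big).
\]
In this step and the next, we fix $t\ge t_0$ and condition on $\G_t$, on the event $\{\tau>t\}$. There $|\theta-g(f_t)|=O(\sqrt{\ell/t})$ and $|f_{t+1}-f_t|=O(1/t)$, so
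\begin{equation}
\label{eq:ybound}
|y_t|,\ |y_{t+1}|=O(\sqrt\ell).
\end{equation}
Put $\xi=\ba_{t+1}-\bar p_t$, $b=\bar p_t-q_t$ and $G=J^{-1}\nabla g(f_t)$. By \eqref{eq:product}, $\E[\theta_i\mid\G_t,\ba_{t+1}]$ is a function $\psi_i$ of $a_{i,t+1}$ alone. Its deviation from its mean is $\sum_a\xi_i(a)\psi_i(a)$, which is linear in $\xi_i$. So there is a $\G_t$-measurable block-diagonal $D$ with
\[
\E[\theta\mid\G_t,\ba_{t+1}]-\E[\theta\mid\G_t]=\frac{D\xi}{\sqrt{t(t+1)}}.
\]
Also $f_{t+1}-f_t=(b+\xi)/(t+1)+O(t^{-2})$. A Taylor expansion of $g$, together with \eqref{eq:ybound} and $t\ge\ell^2$, gives
\begin{equation}
\label{eq:increment}
\E[y_{t+1}\mid\G_t,\ba_{t+1}]=y_t+z+O(t^{-3/2}),
\qquad
z:=\frac{y_t}{2t}+\frac{Gb}{\sqrt t}+\frac{(G-J^{-1}D)\xi}{\sqrt t}.
\end{equation}
The term containing $D$ is exact, so no bound on $D$ is needed.

\paragraph{Step 4: A drift inequality.}
Choose $R>1$ with $\eps(R-1)^2\ge d$. Let $\phi$ be the Huber function, equal to $|y|^2/2$ for $|y|\le R$ and to $R|y|-R^2/2$ otherwise. It is convex and $R$-Lipschitz. Write
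\[
\phi_t=\phi(y_t),\qquad \mu_t=\E[\phi_{t+1}\mid\G_t]-\phi_t,\qquad \gamma=\Big(\frac{1+\eps}{1-\eps}\Big)^2.
\]
We claim that
\begin{equation}
\label{eq:drift}
\mu_t+\gamma k_t\ge(1-\eps)^4\kappa^\circ/t .
\end{equation}

Let $v=\nabla\phi(y_t)$, so that $|v|=|y_t|\wedge R$ and $\langle v,y_t\rangle\ge|v|^2$. The difference $\phi(y_t+z)-\phi_t-\langle v,z\rangle$ is nonnegative and nondecreasing along rays in $z$. It equals $|z|^2/2$ when $|y_t|\le R-1$ and $|z|\le1$. Jensen's inequality and \eqref{eq:increment} therefore give
\[
\mu_t\ge\frac{|v|^2}{2t}-\frac{(1+\eps)|v||b|}{\sqrt t}+H-O(t^{-3/2}),
\qquad
H:=\tfrac12\E\big[|z|^2\wedge1\mid\G_t\big]\mathbf 1\{|y_t|\le R-1\}.
\]
If $|b|>\delta$, then $k_t$ is bounded below by a positive constant, while $\mu_t\ge-O(t^{-1/2})$. So \eqref{eq:drift} holds in this case.

If $|b|\le\delta$, then $\bar p_t$ and $q_t$ are within $4\delta$ of $x^\circ$. By the inequality of arithmetic and geometric means and \eqref{eq:local},
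\[
\frac{(1+\eps)|v||b|}{\sqrt t}\le\frac{(1-\eps)|v|^2}{2t}+\gamma k_t,
\qquad\text{and so}\qquad
\mu_t+\gamma k_t\ge\frac{\eps|v|^2}{2t}+H-O(t^{-3/2}).
\]
There are three cases.
\begin{itemize}
\item If $|y_t|>R-1$, then $\eps|v|^2/(2t)\ge d/(2t)\ge\kappa^\circ/t$.
\item If $|y_t|\le R-1$ and some outcome $\ba_{t+1}\in B$ gives $|z|>1$, then $H$ is bounded below by a positive constant, because every outcome has $\bar p_t$-probability bounded below.
\item Otherwise, by \eqref{eq:local} and Proposition~\ref{prop:kappa}(i),
\[
2H=\E[|z|^2\mid\G_t]\ge\frac{1-\eps}t\|G-J^{-1}D\|_F^2\ge\frac{1-\eps}t\big(\sqrt{2\kappa^\circ}-\eps\big)^2\ge\frac{2(1-\eps)^3\kappa^\circ}t,
\]
where the last inequality uses $2\kappa^\circ\ge1$.
\end{itemize}
Since $t\ge t_0$ is large, the error $O(t^{-3/2})$ is absorbed in each case. This proves \eqref{eq:drift}.

\paragraph{Step 5: Concentration.}
Let $\nu$ be the first $t\ge t_0$ at which $t=\tau\wedge T$ or $k_{t_0}+\dots+k_t>d\ell$. This is a $(\G_t)$-stopping time, and $\sum_{t_0\le t<\nu}k_t\le d\ell$. By \eqref{eq:ybound}, on $\{\nu>t\}$ both $\phi_t$ and $\phi_{t+1}$ lie in $[0,\Phi]$, for a deterministic $\Phi=O(\sqrt\ell)$. On the same event $\mu_t\ge-\gamma k_t$, so
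\[
\mathrm{Var}(\phi_{t+1}\mid\G_t)=\E[\phi_{t+1}^2\mid\G_t]-(\phi_t+\mu_t)^2\le\E[\phi_{t+1}^2\mid\G_t]-\phi_t^2+2\Phi\gamma k_t.
\]
Summing, the stopped martingale $S=\sum_{t_0\le t<\nu}(\phi_{t+1}-\phi_t-\mu_t)$ satisfies
\[
\E[S^2]\le\Phi^2+2\Phi\gamma d\ell=O(\ell^{3/2}).
\]
Thus $|S|\le\eps\ell$ except with probability $O(\ell^{-1/2})$.

Suppose that $\tau>T$ and $|S|\le\eps\ell$. If $\nu<T$, then $\sum_{t=t_0}^{T-1}k_t>d\ell$. If $\nu=T$, then $\sum_{t=t_0}^{T-1}\mu_t\le\Phi+|S|$, and summing \eqref{eq:drift} gives
\[
\gamma\sum_{t=t_0}^{T-1}k_t\ge(1-\eps)^4\kappa^\circ\ell-\eps\ell-o(\ell).
\]
We have $(1-\eps)^5/\gamma\ge1-9\eps$ and $\kappa^\circ\ge1/2$. In both cases, \eqref{eq:reduce} therefore yields $L_T\ge(1-12\eps)\kappa^\circ\ell$.
\end{proof}

\subsection{Almost sure detection in almost every game}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The continuation of a rule after a fixed history is a rule, and there are countably many histories. So we may take $s=0$. We may also restrict attention to regular equilibria with one fixed support $B$. If $d=0$, then \eqref{eq:lower} follows from Ville's inequality, so assume $d\ge1$.

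\paragraph{Step 1: Rules that play only in $B$.}
In the setting of Appendix~\ref{app:finite}, take $T_j=\lceil e^{j^3}\rceil$. The failure probabilities in Proposition~\ref{prop:finite} are then summable. By Ville's inequality, the event $\inf_{t\ge T_j}L_t<L_{T_j}-2\log j$ has probability at most $j^{-2}$. Since $\log T_{j+1}/\log T_j\to1$, the Borel--Cantelli lemma and \eqref{eq:local} show that, for almost every $\theta\in g(N)$,
\[
\liminf_{t\to\infty}\frac{L_t}{\log t}\ge(1-13\eps)\kappa(u,\pi_\theta)\qquad P_\theta\text{-almost surely}.
\]
Countably many such balls $N$ cover the set of interior points where $\nabla g$ is invertible. Any regular equilibrium $\pi$ of $u^\theta$ with support $B$ lies in this set, and satisfies $g(\pi)=\theta$ and $\kappa(u^\theta,\pi)=\kappa(u,\pi)$. Letting $\eps\to0$ along a sequence, we obtain \eqref{eq:lower} in the game $u^\theta$ for almost every $\theta\in\T$.

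The set of games where \eqref{eq:lower} fails is the projection of a Borel set of pairs $(u,\pi)$, so it is Lebesgue measurable. The sets $\{u^\theta:\theta\in\T\}$ are translates of one linear subspace, and the failure set meets each of them in a null set. By Fubini's theorem it is null.

\paragraph{Step 2: Arbitrary rules.}
Modify $\rho$ by moving all mass outside $B_i$ to a fixed action in $B_i$, and let $P'_u$ be the resulting law. Then $P_u\le P'_u$ as measures on $B^{\mathbb N}$. So the conclusion of Step~1, with $P'_u$ in the numerator, holds for $P_u$-almost every path in $B^{\mathbb N}$. The ratio $P'_u(h_t)/P_u(h_t)$ is $P_u$-almost surely bounded, so we may replace $P'_u$ by $P_u$. On paths that leave $B$, the ratio in \eqref{eq:lower} is eventually infinite.

Finally, a generic game has finitely many equilibria, so \eqref{eq:lower} gives the bound on $M_t^\rho$.
\end{proof}

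\subsection{Optimally discreet learning}

We first show that it suffices to control one likelihood ratio.

\begin{lemma}
\label{lem:dominate}
Suppose that after round $s$, play stays in the support of some $\pi\in\NE(u)$. Let $Z_t=P_u(h_t\mid h_s)/\pi(h_t\mid h_s)$. Then every monitor started at $s$ satisfies $P_u(\exists t:M_t\ge\lambda Z_t)\le1/\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first such $t$. For every $T\ge s$,
\[
P_u(\zeta\le T\mid h_s)=\E_\pi[Z_\zeta\mathbf 1\{\zeta\le T\}]\le\E_\pi[M_{\zeta\wedge T}]/\lambda\le1/\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u^\circ$ be generic. By the implicit function theorem, each of its equilibria continues to a regular equilibrium of every nearby game, with the same support. Nearby games have no other equilibria. Indeed, limits of equilibria are equilibria, the strictness of unused actions fixes the support, and the continuation is locally unique. Hence $\kappa(\cdot)$ is continuous and $d(\cdot)$ is constant near $u^\circ$.

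Let $\pi^\circ$ attain $\kappa(u^\circ)$, and let $\pi_u$ be its continuation. We first construct a rule for a neighborhood $\mathcal O$ of $u^\circ$. If $\pi^\circ$ is pure, the players play it forever, and every monitor stays at most $1$ by definition. So assume that $\pi^\circ$ is not pure, and use the Fisher norm at $\pi^\circ$.

\paragraph{Step 1: Choice of parameters.}
Fix a small $\delta>0$. By Proposition~\ref{prop:kappa}(i), there is an invertible block-diagonal $D$ such that $K=J^{-1}D$ satisfies $\|I-K\|_F^2<2\kappa(u^\circ)+\delta$. After rescaling $D$ slightly, $1$ is not an eigenvalue of $K$, so $W=I-K^{-1}$ is invertible. For a state $x$, put
\[
p=x-D^{-1}g^u(x),\qquad z=W(x-\pi_u),\qquad r=p-\pi_u-z.
\]
The remainder $r$ vanishes at $x=\pi_u$, and its derivative in $x$ tends to zero as $(u,x)\to(u^\circ,\pi^\circ)$. We can therefore choose the ball $\mathcal C$, and then $\mathcal O$, so that for all $x\in\mathcal C$ and $u\in\mathcal O$ we have $\pi_u\in\mathcal C$, the profile $p$ is interior to $\X$, and
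\begin{gather*}
|r|\le\delta|z|,\qquad |(K-I)r|\le\delta|z|,\qquad \KL(p\|\pi_u)\le\tfrac{1+\delta}2|p-\pi_u|^2,\\
\E_{\ba\sim p}|(K-I)(\ba-x)|^2\le2\kappa(u^\circ)+2\delta.
\end{gather*}
The last condition uses $\Sigma(\pi^\circ)=I$.

\paragraph{Step 2: Analysis of Algorithm~\ref{alg:learn}.}
Let $\xi_t=\ba_t-p_t$ and $U_t=|(K-I)(\ba_t-x_t)|^2$. We have $WK=K-I$ and $p_t-x_t=-K^{-1}(x_t-\pi_u)+r_t$, so
\[
WK(\ba_t-x_t)=-z_t+(K-I)r_t+(K-I)\xi_t.
\]
The projection $\Pi$ does not increase $|W(x-\pi_u)|$. Expanding the square and multiplying by $t$ gives
\[
t|z_{t+1}|^2\le(t-1)|z_t|^2-(1-2\delta)|z_t|^2+2\langle z_t,(K-I)\xi_t\rangle+U_t/t.
\]
Summing over $t\le T$,
\[
(1-2\delta)\sum_{t\le T}|z_t|^2\le2\sum_{t\le T}\langle z_t,(K-I)\xi_t\rangle+\sum_{t\le T}\frac{U_t}t.
\]
By the strong law, the first sum on the right is $o(\sum_{t\le T}|z_t|^2)+O(1)$. The $U_t$ are bounded, so the second sum differs from its compensator by $O(1)$, and is at most $(2\kappa(u^\circ)+2\delta)\log T+O(1)$. Hence, almost surely,
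\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\KL(p_t\|\pi_u)\le\frac{(1+\delta)^3}{1-2\delta}\big(\kappa(u^\circ)+\delta\big).
\]
For small $\delta$ and $\mathcal O$, the right side is at most $\kappa(u)+\eps$ for all $u\in\mathcal O$. By Lemma~\ref{lem:kl}(iii), the same bound holds for $\limsup_t\log Z_t/\log t$, whatever the starting time. By Lemma~\ref{lem:dominate}, it holds for every monitor.

\paragraph{Step 3: One rule for all games.}
Each player spells out the binary digits of their payoffs, using two of their actions. After $k|\mathbf A|$ rounds, a dyadic cube of side $2^{-k}$ containing $u$ is public. The players stop at the first cube that is contained in one of the neighborhoods $\mathcal O$. They then run the local rule of such a neighborhood, chosen in advance for each of the countably many cubes. If $u$ is generic, it has a neighborhood of its own, so this phase ends at a finite deterministic time $s_0(u)$.
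\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Part (i) is immediate from Theorem~\ref{thm:lower}. For (ii), note that $M_t=\mathbf 1\{\tau_\alpha\le t\}/\alpha$ is a monitor. Put $T=\alpha^{-1/(\kappa(u)+2\eps)}$. By the preceding proof, $\max_{t\le T}Z_t\le T^{\kappa(u)+3\eps/2}$ with probability tending to one. On that event, $\tau_\alpha\le T$ forces $M_{\tau_\alpha}\ge T^{\eps/2}Z_{\tau_\alpha}$. By Lemma~\ref{lem:dominate}, this has probability at most $T^{-\eps/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:key}}
\label{app:key}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
For (i), each fixed key defines an uncoupled rule. By Fubini's theorem, for almost every game, \eqref{eq:lower} holds with $P_{u,\omega}$ in place of $P_u$ for almost every $\omega$. The bound on the key rate gives
\[
P_u(h_t\mid h_s)\ge P_u(h_t)\ge t^{-\beta-o(1)}P_{u,\omega}(h_s)\,P_{u,\omega}(h_t\mid h_s).
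\]
Since $P_{u,\omega}(h_s)>0$ almost surely, the claim follows.

For (ii), Step~3 of the proof of Theorem~\ref{thm:upper} shows that it suffices to construct a rule near each generic game $u^\circ$. Take an equilibrium $\pi^\circ$ with $d=d(u^\circ)$, Jacobian $J$ and continuation $\pi_u$. If $d=0$, the players play $\pi^\circ$. Assume now that $d\ge1$.

\paragraph{Step 1: What is sent.}
Fix a large integer $m$. Choose $r>0$ and a neighborhood $\mathcal O$ of $u^\circ$ such that the closed ball of radius $2r$ around $\pi^\circ$ is interior to $\X$ and, for all $u\in\mathcal O$ and all $x$ in this ball,
\[
|\pi_u-\pi^\circ|\le r,\qquad |x-J^{-1}g^u(x)-\pi_u|\le2^{-m-1}|x-\pi_u|.
\]
Starting from $x_0=\pi^\circ$, the players maintain a common estimate with $|x_k-\pi_u|\le r2^{-mk}$. This implies $|g^u(x_k)|\le2\|J\|r2^{-mk}$. Each player with $d_i\ge1$ sends a quantization $\hat g_i$ of $g_i^u(x_k)$, with error at most $r2^{-m(k+1)}/(2n\|J^{-1}\|)$. This takes $dm+C$ bits in total, with $C$ independent of $m$ and $k$. Then $x_{k+1}=x_k-J^{-1}\hat g$ satisfies $|x_{k+1}-\pi_u|\le r2^{-m(k+1)}$. The sequence $(x_k)$ is a deterministic function of $u$.

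\paragraph{Step 2: How it is sent.}
Each bit of stage $k$ occupies a run of $l_k=\lceil4^{mk}/(k+1)^2\rceil$ rounds. The sender $i$ adds a fresh key bit to it modulo two. The sender then plays i.i.d.\ from $x_{k,i}$, conditioned on a fixed action in $B_i$ occurring a number of times with that parity. The others play their components of $x_k$, and decode the bit exactly. By round $t$, at most $(1+o(1))\log_2t/(2m)$ stages have begun. The key rate is therefore at most $(dm+C)/(2m)$, which is at most $d/2+\eps$ for large $m$.

\paragraph{Step 3: What the monitor sees.}
Averaged over the key, the runs are independent and their parities are fair. Under i.i.d.\ play from $x_k$, each parity has probability $1/2+O(e^{-cl_k})$, for some $c>0$. The squared Hellinger distance between the law of a run and $\pi_u^{\otimes l_k}$ is therefore
\[
O\big(e^{-cl_k}+l_k\KL(x_k\|\pi_u)\big)=O\big(e^{-cl_k}+l_k4^{-mk}\big),
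\]
which is summable over all runs. By Kakutani's theorem, the law of play is equivalent to $\pi_u^{\otimes\mathbb N}$. Every monitor is almost surely bounded under the latter, and hence also under the former.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Use the keyed rule of Theorem~\ref{thm:key}(ii). For every generic $u$ and almost every $\omega$, all the monitors $M^{u,s}$ with $s\ge s_0(u)$ are $P_{u,\omega}$-almost surely bounded. By Fubini's theorem, there is one $\omega$ for which this holds for almost every $u$. Fixing that key gives the required rule.
\end{proof}

\end{document}
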